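# Horizons of Indistinguishability for Context-Adaptive Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that compares a score with a context-dependent threshold can be tuned so that, given the context, its labels have the law of the true labels. If the threshold is learned from $n$ observations, this holds only approximately, and an auditor who watches long enough will notice. We determine how long that takes. The answer depends on the quality of the score and can be much larger than $n$. For a Lipschitz label probability and a univariate context, a threshold that reacts to its own past decisions remains undetectable for asymptotically exactly $n/(1-\kappa^2)$ decisions, where $\kappa$ is the guaranteed correlation between the ideal rule and the label. As $\kappa\to1$, this law gives way to a barrier at $n^{4/3}$. For a perfect score, a fixed threshold lasts for $n^{6/5}$ decisions if it is kept secret and for $n$ decisions if it is published. Matching bounds, up to logarithmic factors, are proved for every score quality, smoothness and dimension.

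## 1 Introduction

Many monitoring and classification procedures raise an alarm when a score $U$ exceeds a threshold. If a context $Z$ is observed, the threshold may depend on it. Steland (2026) uses this freedom to make the alarm probability in each context equal to the probability $\pi(z)=P(Y=1\mid Z=z)$ of the true label $Y$, a property he calls representative fairness. He observes that contexts and labels then do not reveal whether the labels came from the classifier or from the population, and he estimates the required threshold by a sliding window.

That observation concerns the true threshold. Suppose instead that the threshold is learned from $n$ labeled cases and applied to $m$ new ones. An auditor who knows the population sees the $m$ contexts and decisions, but not the scores, and may apply any test. How large can $m$ be before the auditor detects the classifier? We call this number the *horizon*. In particular, can a good score make $n$ true labels stand in for more than $n$?

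It can, and we give the exchange rate. Let $\pi$ have Hölder smoothness $\beta$ on $[0,1]^d$, and put $s=\beta/d$. Let $\kappa$ be a lower bound on the conditional correlation between the label and the ideal rule, and put $\varepsilon=1-\kappa^2$. For thresholds that may react to earlier decisions, the minimax horizon is
$$
\min\{\,n/\varepsilon,\ n^{4s/(2s+1)},\ n^{2s}\,\}.
$$
The first term is sharp including its constant, and the others are sharp up to logarithms. No true labels are received during monitoring. We also find the horizons of thresholds that stay fixed, whether secret or published. Both are polynomially shorter when $s>1/4$.

The closest earlier work is on sample amplification (Axelrod et al., 2020, 2024), from which we take the total variation criterion, a form of Le Cam's deficiency. There one reproduces whole observations, and in product models with many parameters only $n(1+o(1))$ of them can be produced. Here the contexts arrive from outside and the score is side information. Outcome indistinguishability (Dwork et al., 2021) is a related notion for restricted auditors. The boundary $s=1/2$ is familiar from asymptotic equivalence (Brown and Low, 1996; Reiß, 2008), and the exponent for fixed thresholds from minimax testing (Ingster and Suslina, 2003). The factor $1-\kappa^2$ is the classical variance reduction of a control variate, as in prediction-powered inference (Angelopoulos et al., 2023). Our first theorem turns it into a statement about the entire law of the label stream. The estimation rates that appear for a perfect score are those of boundary models (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). To our knowledge, the dependence of the horizon on the score has not been studied.

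Section 2 introduces the model and the decision rules. Section 3 states the results, and Section 4 discusses applications. Proofs are given in Section 5 and two appendices.

## 2 Preliminaries and method

### 2.1 Representative thresholds and the quality of a score

As in Steland (2026, Lemma 2.1 and Remark 2.1), the conditional distribution function $\Psi_z$ of $U$ given $Z=z$ is known, continuous and strictly increasing. Then $V=1-\Psi_Z(U)$ is uniform on $(0,1)$ and independent of $Z$. The threshold $\Psi_z^{-1}(1-p)$ gives the alarm $\{V<p\}$, so we describe thresholds by their alarm probabilities $p$. The ideal representative rule is $Y^\circ=\mathbf 1\{V<\pi(Z)\}$.

Fix $d\ge1$, $\beta,H>0$ and $0<a_0\le1/4$. For $\varepsilon\in[0,1]$, let $\mathcal P(\varepsilon)$ be the set of laws of $(Z,V,Y)$, with $V$ as above, that satisfy:

- **(A1)** $Z$ has a density on $[0,1]^d$ with values in $[a_0,1/a_0]$.
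- **(A2)** $a_0\le\pi\le1-a_0$, and $\pi-1/2$ has $\beta$-Hölder norm at most $H$. The norm involves the derivatives up to order $\ell=\lceil\beta\rceil-1$.
- **(A3)** $\operatorname{Corr}(Y,Y^\circ\mid Z)\ge\kappa:=\sqrt{1-\varepsilon}$.

Since $Y$ and $Y^\circ$ have the same conditional mean, the correlation in (A3) is Cohen's kappa,
$$
\operatorname{Corr}(Y,Y^\circ\mid Z)=1-\frac{P(Y\ne Y^\circ\mid Z)}{2\pi(Z)(1-\pi(Z))}. \tag{2.1}
$$
Thus $\varepsilon=1$ admits a useless score, and $\varepsilon=0$ means that the label is itself a threshold event.

Both $\varepsilon$ and $m$ may depend on $n$. Positive constants $c,C$ do not depend on $n,m,\varepsilon$ or the law. We write
$$
s=\frac\beta d,\qquad L=\lceil\log_2n\rceil,\qquad \varepsilon_0=n^{-s/(s+1)},\qquad N=\frac{n}{\varepsilon+\varepsilon_0}.
$$
The number $N$ plays the role of an effective sample size.

### 2.2 Three ways of deploying a threshold

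The learning sample $S$ consists of $n$ independent copies of $(Z,V,Y)$. The monitoring stream consists of $m$ further independent copies $(Z_t,V_t)$ without labels. The decisions are $\hat Y_t=\mathbf 1\{V_t<p_t\}$.

In a *sequential* rule, $p_t$ depends on $S$, on $Z_1,\dots,Z_t$ and on the earlier decisions. In a *fixed* rule, $p_t=\hat p(Z_t)$ for a function $\hat p$ computed from $S$. Rules may be randomized and may depend on $m$ and the parameters of the class. Let $P_p$ be the law of a context together with a Bernoulli$(p(Z))$ label.

**Definition 2.1.** With suprema over $\mathcal P(\varepsilon)$, put
$$
\begin{aligned}
\Delta_{\rm seq}&=\inf_{\text{sequential rules}}\ \sup\ \operatorname{TV}\big(\mathcal L((Z_t,\hat Y_t)_{t\le m}),\,P_\pi^{\otimes m}\big),\\
\Delta_{\rm fix}&=\inf_{\hat p}\ \sup\ \operatorname{TV}\big(E\,P_{\hat p}^{\otimes m},\,P_\pi^{\otimes m}\big),\\
\Delta_{\rm pub}&=\inf_{\hat p}\ \sup\ E\operatorname{TV}\big(P_{\hat p}^{\otimes m},\,P_\pi^{\otimes m}\big).
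\end{aligned}
$$

In the last case the threshold is *published*, so that the auditor's test may depend on it. We have $\Delta_{\rm seq}\le\Delta_{\rm fix}\le\Delta_{\rm pub}$, and all three are nondecreasing in $m$.

### 2.3 Threshold estimation and decision rules

**Corrected labels.** Given a preliminary guess $q:[0,1]^d\to[0,1]$, put
$$
Y^q=Y-\kappa\big(\mathbf 1\{V<q(Z)\}-q(Z)\big).
$$
Then
$$
E(Y^q\mid Z)=\pi(Z),\qquad \operatorname{Var}(Y^q\mid Z)\le\varepsilon\,\pi(Z)(1-\pi(Z))+2\|q-\pi\|_\infty . \tag{2.2}
$$
Indeed, $Y^q-q(Z)$ lies in $[-1,1]$. For $q=\pi$, (A3) bounds its conditional second moment by $\pi(1-\pi)(1+\kappa^2-2\kappa^2)$. Replacing $\pi$ by $q$ changes the variable by at most $|q-\pi|$ in conditional $L^1$ norm.

**Local fits.** Partition $[0,1]^d$ into $k$ congruent dyadic cubes, called cells. For a cell $Q$, let $f(z)\in\mathbb R^D$ list the monomials of degree at most $\ell$ in coordinates rescaled to the unit cube. By (A1), the eigenvalues of $\Sigma_Q=E(f(Z)f(Z)^\top\mid Z\in Q)$ lie in a fixed interval $[c_0,C]$.

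Split the observations in $Q$ into groups of constant size $R$. Call a group *regular* if its empirical version $\hat\Sigma$ of $\Sigma_Q$ has no eigenvalue below $c_0/2$. Given $\eta\in(0,1/4)$, fix $R$ so large that
$$
P(\text{regular})\ge1-\eta,\qquad E(\hat\Sigma^{-1}\mid\text{regular})\preceq(1+\eta)\Sigma_Q^{-1}. \tag{2.3}
$$
This is possible uniformly, because $\hat\Sigma$ is an average of bounded matrices. A *fit* is the least squares polynomial of degree at most $\ell$ for the responses $Y^q$ in one regular group. An *update* of $q$ averages $\rho$ fits in each cell and truncates the result to $[a_0/2,1-a_0/2]$.

**The pilot.** Set aside $\lfloor n/L\rfloor$ observations and split them into $L+1$ nearly equal parts. Starting from $q=1/2$, perform one update with each part, taking $\rho=\lfloor cn/(L^2k)\rfloor$ for a small $c$. Use $k\asymp n^{1/(s+1)}$ in the first $L$ updates and $k\asymp N^{1/(2s+1)}$ in the last. The result is the pilot $q$, which is also our published rule.

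The other two rules use the remaining observations and a partition with
$$
k\asymp(mL)^{1/(2s)}. \tag{2.4}
$$

**The fixed rule.** Update the pilot once more, with $\rho=\lfloor cn/k\rfloor$.

**The sequential rule.** Each cell $Q$ is treated separately. Let $\hat P(Q)$ be its relative frequency in the pilot sample, and put $\rho=(1-2\eta)n\hat P(Q)/R$. Draw $X\sim\text{Poisson}(\rho)$ and compute fits $G_1,\dots,G_X$. For a label sequence $(y_t)$ put
$$
\sigma_t=\frac{y_t-q(Z_t)}{q(Z_t)(1-q(Z_t))},
$$
so that $1+(p-q(Z_t))\sigma_t$ is the likelihood ratio of Bernoulli$(p)$ to Bernoulli$(q(Z_t))$. Define
$$
K_t=\sum_{J\subset\{u\le t:\,Z_u\in Q\}}\ \sum_{\substack{\iota:J\to\{1,\dots,X\}\\ \text{injective}}}\ \prod_{u\in J}\frac{(G_{\iota(u)}-q)(Z_u)\,\sigma_u}{\rho}, \tag{2.5}
$$
where $J=\emptyset$ contributes $1$. If $Z_t\in Q$, then $K_t=K_{t-1}+\sigma_tK_t'$ with $K_t'$ not depending on $y_t$. Evaluate these quantities at the past decisions and use
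$$
p_t=q(Z_t)+K_t'/K_{t-1}, \tag{2.6}
$$
truncated to $[0,1]$. If $K_{t-1}\le0$, use $q(Z_t)$.

The idea is that $K_t$ estimates the likelihood ratio of the whole decision sequence without bias, apart from the polynomial approximation of $\pi$. The rule samples from this estimate. Drawing stored labels without replacement is the simplest instance of the principle (cf. Diaconis and Freedman, 1980). The Poisson device for unbiased products is well known (e.g., Beskos et al., 2006), and nearly positive signed kernels are used for reductions between models by Lou et al. (2024). The difficulty here is to show that $K_t$ stays positive even after more than $n$ decisions.

## 3 Asymptotic theory

### 3.1 Sequential thresholds

**Theorem 3.1.** *Let $\bar m=\min\{n^{2s},n^{4s/(2s+1)}\}$. There is a constant $C_0=C_0(s)$ such that, as $n\to\infty$, the following hold.*

*(i) If $\limsup m\varepsilon/n<1$ and $m\le\bar mL^{-C_0}$, then $\Delta_{\rm seq}\to0$. This is achieved by a rule of the form (2.6) that satisfies $\max_{t\le m}|p_t-\pi(Z_t)|\le2/L$ with probability tending to one.*

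*(ii) If $\liminf m\varepsilon/n>1$ or $m/\bar m\to\infty$, then $\Delta_{\rm seq}\to1$. This remains true for arbitrary labeling procedures that see the whole monitoring stream in advance.*

By (i), the rule disagrees with the ideal rule on a vanishing fraction of the cases. Its misclassification rate therefore differs from the ideal one by $o(1)$.

### 3.2 Fixed and published thresholds

**Theorem 3.2.** *Let*
$$
m_{\rm fix}=\min\{N^{4s/(4s+1)},\,n^{2s}\},\qquad m_{\rm pub}=N^{2s/(2s+1)}.
$$
*There is a constant $C_0=C_0(s)$ such that, for $*\in\{{\rm fix},{\rm pub}\}$, the following hold.*

*(i) If $m\le m_*L^{-C_0}$, then $\Delta_*\to0$.*

*(ii) If $m/m_*\to\infty$, then $\Delta_*\to1$.*

We do not determine whether logarithmic factors are needed at $\bar m$, $m_{\rm fix}$ or $m_{\rm pub}$.

## 4 Applications: the value of a score and inference from alarms

**Example 4.1 (Lipschitz label probability, univariate context).** For $\beta=d=1$ the horizons are as follows, up to logarithms.

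| Score | Published | Fixed | Sequential |
|---|---|---|---|
| $\varepsilon=1$ | $n^{2/3}$ | $n^{4/5}$ | $n$ |
| $\varepsilon=n^{-1/4}$ | $n^{5/6}$ | $n$ | $n^{5/4}$ |
| $\varepsilon=0$ | $n$ | $n^{6/5}$ | $n^{4/3}$ |

For balanced labels, an accuracy of 72% in each context corresponds to $\kappa=0.44$ and a sequential horizon of about $1.24\,n$. An accuracy of 95% corresponds to about $5.26\,n$.

**Example 4.2 (Estimators that ignore the training scores).** The sliding-window threshold of Steland (2026) uses only the pairs $(Z_i,Y_i)$. The output law of any such rule depends only on the law of $(Z,Y)$. Every such marginal in $\mathcal P(1)$ also occurs in $\mathcal P(0)$. Hence these rules cannot exceed the horizons for $\varepsilon=1$, even when the score is perfect and whatever the bandwidth.

**Example 4.3 (Inference from alarms).** Below the horizon, any test, confidence band or change-point procedure for true labels may be run on the alarms instead. Its error probabilities change by $o(1)$, uniformly over procedures and over $\mathcal P(\varepsilon)$.

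## 5 Proofs

### 5.1 Nonasymptotic bounds

The observations in the different cells may be regarded as initial segments of independent infinite i.i.d. sequences. Consider a subsample of size $n'$ with $n'/(kL)\to\infty$. By Chernoff's inequality, with probability $1-o(1/n)$ each cell contains at least $(1-\eta-o(1))n'P(Z\in Q)/R$ regular groups. Our rules request fewer with probability tending to one. We therefore analyze them as if the supply were unlimited, which changes total variation distances by $o(1)$.

Fits have bounded coefficients. Given the contexts of a group, the mean of its fit is the least squares fit of $\pi$. By Taylor's theorem, this is within $Ck^{-s}$ of $\pi$ on $Q$. Let $\tilde p$ be the average of $\rho$ fits, and put $e=\|q-\pi\|_\infty$. By (2.2),
$$
E(\tilde p(z)-\pi(z))^2\le C\big(k^{-2s}+(\varepsilon+e)/\rho\big). \tag{5.1}
$$
Bernstein's inequality, applied to each coefficient given the contexts, shows that with probability at least $1-n^{-s-3}$,
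$$
\sup_Q|\tilde p-\pi|\le C\Big(k^{-s}+\sqrt{(\varepsilon+e)L/\rho}+L/\rho\Big). \tag{5.2}
$$

**Lemma 5.1.** *With probability tending to one, uniformly over $\mathcal P(\varepsilon)$,*
$$
\|q-\pi\|_\infty\le\delta:=CL^3N^{-s/(2s+1)},
$$
*and the pilot $q$ is a polynomial of degree at most $\ell$ on each cell of its last partition. Moreover, $\delta\le CL^3n/N$.*

*Proof.* Let $e_j$ be the error after $j$ updates. For $j<L$, (5.2) gives
$$
e_{j+1}\le C\Big(\sqrt{(\varepsilon+e_j)L^3\varepsilon_0}+L^3\varepsilon_0\Big)\le\tfrac12(\varepsilon+e_j)+CL^3\varepsilon_0 .
$$
Hence $\varepsilon+e_L\le CL^3n/N$, and the last update has error at most
$$
C\big(k^{-s}+L^3\sqrt{k/N}+L^3k/n\big).
$$
The inequality $N\le n^{(2s+1)/(s+1)}$ gives $k/n\le C\sqrt{k/N}$ for $k\asymp N^{1/(2s+1)}$. This proves the bound, and the same inequality gives the last assertion. Since $\delta\to0$, the last truncation is inactive. ∎

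### 5.2 Attainability

For finite families $a=(a_i)$ and $b=(b_t)$ in $\mathbb R^D$, let
$$
K(a,b)=\sum_{\text{partial matchings}}\ \prod_{(i,t)\text{ matched}}a_i\cdot b_t .
$$
Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^D$, with density proportional to $e^{-|\zeta|^2}$. With the bilinear dot product, Wick's formula gives
$$
K(a,b)=E_\zeta\prod_i(1+a_i\cdot\zeta)\prod_t(1+b_t\cdot\bar\zeta). \tag{5.3}
$$
The next lemma, proved in Appendix A, is the source of the sharp constant.

**Lemma 5.2.** *For every $r<1$ there is $\delta_0=\delta_0(r,D)>0$ such that $K(a,b)>0$ whenever $\sum a_ia_i^\top\preceq r\,\mathrm{Id}$, $\sum b_tb_t^\top\preceq r\,\mathrm{Id}$, and all $a_i,b_t$ have norm at most*
$$
\delta_0\Big(1+\Big|\sum a_i\Big|+\Big|\sum b_t\Big|\Big)^{-2}.
$$

*Proof of Theorem 3.1(i).*

**Step 1: parameters.** Increasing $m$ if necessary, assume $m\ge\lfloor\min\{n/(2\varepsilon),\bar mL^{-C_0}\}\rfloor$. Then $m$ exceeds $N^{2s/(2s+1)}$ by a power of $n$, so the partition (2.4) refines that of the pilot. For large $C_0$,
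$$
k/n\le L^{-20},\qquad mk/n^2\le L^{-20}. \tag{5.4}
$$
Since $m\varepsilon\le n$ and $m\varepsilon_0\le n$, we have $m\le2N$, and hence $\delta\le CL^3m^{-s/(2s+1)}$. Consequently
$$
\frac{m\delta}n\le CL^3n^{-1/(2s+1)^2}\to0,\qquad \frac{m\delta^2}k\le CL^6m^{-1/(2s(2s+1))}\to0. \tag{5.5}
$$
Choose $\eta$ and $r<r_1<r_2<1$ with
$$
\frac{1+\eta}{1-2\eta}\,\limsup\frac{m\varepsilon}n<r^2.
$$
Condition on a pilot sample for which Lemma 5.1 holds and $\hat P(Q)=(1+o(1))P(Z\in Q)$ uniformly in $Q$. Such samples have probability tending to one.

**Step 2: unbiasedness.** Fix a cell $Q$ and put $\bar\pi=EG_1$ on $Q$. The expected number of injections in (2.5) is the factorial moment $\rho^{|J|}$. Averaging over $X$ and the fits therefore gives, for every sequence of contexts and labels,
$$
EK_m=\prod_{t:\,Z_t\in Q}\big(1+(\bar\pi-q)(Z_t)\sigma_t\big). \tag{5.6}
$$
This is the likelihood ratio of independent Bernoulli$(\bar\pi)$ labels to independent Bernoulli$(q)$ labels in $Q$.

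**Step 3: normalization.** Write $G_i-q=g_i\cdot f$ on $Q$, and let $w=\sup_Q\pi(1-\pi)$. The polynomial $G_i-q$ is the least squares fit of $Y^q-q(Z)$. So (2.2) and (2.3) yield
$$
|g_i|\le C,\qquad|Eg_i|\le C\delta,\qquad Eg_ig_i^\top\preceq\frac{(1+\eta)\varepsilon w+C\delta}{R}\,\Sigma_Q^{-1}.
$$
Put $M=mP(Z\in Q)/r+L^8$ and $\Gamma=(M\Sigma_Q/w)^{1/2}$, and define
$$
a_i=\Gamma g_i/\rho,\qquad b_t=\sigma_t\,\mathbf 1\{Z_t\in Q\}\,\Gamma^{-1}f(Z_t).
$$
Then $K_t=K(a,(b_u)_{u\le t})$.

Let $E_0$ denote expectation when the stream has law $P_q^{\otimes m}$, independently of $X$ and the fits. Under $E_0$ the $b_t$ are i.i.d. and centered. By (5.4), (5.5) and the choice of $r$,
$$
\begin{gathered}
|a_i|,|b_t|\le CL^{-4},\qquad|\rho\,Ea_1|\le C\sqrt M\,\delta\le1,\\
\rho\,Ea_1a_1^\top\preceq(r+o(1))\mathrm{Id},\qquad m\,E_0b_1b_1^\top\preceq(r+o(1))\mathrm{Id}.
\end{gathered} \tag{5.7}
$$

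**Step 4: positivity.** Let $\mathcal G$ be the event that
$$
\sum a_ia_i^\top\preceq r_1\mathrm{Id},\quad \sum b_tb_t^\top\preceq r_1\mathrm{Id},\quad\Big|\sum a_i\Big|\le L,\quad\max_{t\le m}\Big|\sum_{u\le t}b_u\Big|\le L .
$$
Apply Bernstein's inequality entrywise, in its Poisson and maximal forms. By (5.7), $E_0\mathbf 1_{\mathcal G^c}\le Ce^{-cL^2}$.

On $\mathcal G$, consider a time $t$ with $Z_t\in Q$ and replace $\sigma_t$ by $\pm L$. The modified $b_t$ has norm at most $CL^{-3}$, so Lemma 5.2 applies with $r_2$ and gives $K_{t-1}\pm LK_t'>0$. Thus $K_{t-1}>0$ and $|p_t-q(Z_t)|<1/L$, and no truncation occurs in (2.6). Since $1+(p_t-q(Z_t))\sigma_t=K_t/K_{t-1}$, the labels that the rule produces in $Q$ have density $K_m$ on $\mathcal G$ relative to Bernoulli$(q)$ labels.

**Step 5: the exceptional set.** For fixed $\zeta$, the Poisson generating function and (5.7) give
$$
E_0\Big|\prod_i(1+a_i\cdot\zeta)\Big|^2\le e^{2|\zeta|+r_1|\zeta|^2},\qquad E_0\Big|\prod_t(1+b_t\cdot\bar\zeta)\Big|^2\le e^{r_1|\zeta|^2}.
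$$
By (5.3), independence and Minkowski's inequality,
$$
(E_0K_m^2)^{1/2}\le E_\zeta\, e^{|\zeta|+r_1|\zeta|^2}\le C.
$$
The Cauchy–Schwarz inequality now gives $E_0|K_m|\mathbf 1_{\mathcal G^c}\le Ce^{-cL^2}$.

Given the contexts and fits, compare the law of the rule's labels in $Q$ with the signed measure of density $K_m$. Both have total mass one, and they agree on $\mathcal G$. Their total variation distance, and the probability of $\mathcal G^c$ under the rule, are therefore at most the integral of $|K_m|$ over $\mathcal G^c$.

Now average over the fits and use (5.6). Given the contexts, the labels in different cells are independent, so the distances add up over the cells. The output law is thus within $Cke^{-cL^2}\to0$ of $P_{\bar\pi}^{\otimes m}$. By Pinsker's inequality and (2.4),
$$
\operatorname{TV}(P_{\bar\pi}^{\otimes m},P_\pi^{\otimes m})\le C\sqrt m\,k^{-s}\to0. \tag{5.8}
$$
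The bound on $p_t$ follows from Step 4 and $\delta\le1/L$. ∎

*Proof of Theorem 3.2(i).* For the published pilot, Pinsker's inequality gives a distance of at most $C\sqrt m\,\delta+o(1)$, which tends to zero for $C_0>6$.

For the fixed rule, assume $m=\lfloor m_{\rm fix}L^{-C_0}\rfloor$ and condition on a pilot as in Lemma 5.1. Put
$$
\tau=C\big(k^{-s}+L^2\sqrt{k/N}+Lk/n\big),\qquad v=C\big(k^{-2s}+L^3k/N\big).
$$
We have $m_{\rm fix}\le\bar m$ and $N\ge n/2$. For large $C_0$, (5.4) holds, and
$$
(m/k+L)\tau^2\to0,\qquad m^2v^2/k\to0. \tag{5.9}
$$
For the analysis, replace the update by the truncation $p$ of $\tilde p$ to $[\pi-\tau,\pi+\tau]$. By (5.2), this changes the rule with probability $o(1)$ and changes $E\tilde p$ by at most $Cn^{-s-3}$. So $\bar\pi=Ep$ satisfies (5.8). The function $\xi=p-\bar\pi$ satisfies $|\xi|\le2\tau$ and, by (5.1), $E\xi(z)^2\le v$.

Condition on the monitoring contexts. With probability tending to one, every cell contains at most $C(m/k+L)$ of them. In a cell with $M$ contexts, orthogonal expansion shows that the $\chi^2$ divergence of the decisions from independent Bernoulli$(\bar\pi)$ labels is
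$$
\sum_{|J|\ge2}\frac{\big(E\prod_{t\in J}\xi(Z_t)\big)^2}{\prod_{t\in J}\bar\pi(Z_t)(1-\bar\pi(Z_t))}\le\sum_{j\ge2}\binom MjC^jv^2\tau^{2(j-2)}\le CM(M-1)v^2.
$$
The cells are independent, and the expected sum of $M(M-1)$ over them is at most $Cm^2/k$. Kullback–Leibler divergence is additive and bounded by $\chi^2$. So (5.9), Pinsker's inequality and (5.8) complete the proof. ∎

### 5.3 Impossibility

We place priors on $\mathcal P(\varepsilon)$ under which $Z$ is uniform. The unlabeled stream then carries no information about the law. It suffices to find tests, depending on the law, that accept genuine data with probability near one and accept the rule's output with prior-averaged probability near zero.

Fix a smooth function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$. We require that $\phi=1$ on a cube of volume $b_1$, called the *core*, and that $\phi$ is orthogonal to all polynomials of degree at most $\ell$. A normalized finite difference of order $\ell+1$ of a small flat-topped bump, with disjoint translates, has these properties. Put $b_0=\int\phi^2$, and let $\phi_j$ be $\phi$ rescaled to cell $j$. All priors have the form
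$$
\pi=\pi_0+\gamma\sum_{j=1}^k\theta_j\phi_j \tag{5.10}
$$
with independent fair signs $\theta_j$.

*Proof of Theorem 3.1(ii).*

**The case $m/\bar m\to\infty$.** Let $\gamma=c_1k^{-s}$, with $c_1$ small enough for (A2). Choose $k$ so that
$$
\omega:=m\gamma^2\to\infty,\qquad\omega=o(k),\qquad k^{2s}/\bar m\to\infty. \tag{5.11}
$$
Take $\pi_0=1/2$ and $Y=Y^\circ$. Let $M$ be the largest odd integer not exceeding $\max\{1,b_1m/(2k)\}$. By (5.11), either $k/n\to\infty$ or $mk/n^2\to\infty$. In both cases
$$
n/k=o(\sqrt M). \tag{5.12}
$$

Let $\mathcal J$ be the set of cells whose core receives at least $M$ monitoring contexts. Its expected size is at least $c\min(m,k)$, and the membership indicators are negatively correlated. Hence $\gamma^2M|\mathcal J|\ge c\omega$ with probability tending to one.

For $j\in\mathcal J$, let $\hat\theta_j=\pm1$ record the majority among the first $M$ labels in the core. For genuine data these signs are independent given the contexts. Since $\gamma^2M\to0$, the binomial formula gives $E\theta_j\hat\theta_j\ge2c'\gamma\sqrt M$ for a constant $c'>0$. By Chebyshev's inequality, genuine data satisfy
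$$
\sum_{j\in\mathcal J}\theta_j\hat\theta_j\ge c'\gamma\sqrt M\,|\mathcal J| \tag{5.13}
$$
with probability tending to one.

Call a cell *exposed* if it contains a learning observation with $|V-1/2|\le\gamma$. This has probability at most $2n\gamma/k$, independently of $\theta$ and $\mathcal J$. Given $S$ and the rule's output, the signs of the unexposed cells remain independent and fair. For the rule's output, the sum in (5.13) is therefore
$$
O_P\big(|\mathcal J|\,n\gamma/k+|\mathcal J|^{1/2}\big)=o_P\big(\gamma\sqrt M\,|\mathcal J|\big),
$$
by (5.12) and $\omega\to\infty$. So the test (5.13) rejects it.

**The case $\liminf m\varepsilon/n>1$.** Along subsequences on which $n\varepsilon$ is bounded, $m\ge cn^2$ and the first case applies. So assume $n\varepsilon\to\infty$. By monotonicity, assume also $m=\lceil\lambda^2n/\varepsilon\rceil$ with $\lambda>1$.

Put $\varepsilon'=\varepsilon/\lambda$ and $\kappa'=\sqrt{1-\varepsilon'}$. Fix $k$, and take $\pi_0=1/2$, $\gamma^2=k/(4b_0m)$ and
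$$
P(Y=1\mid Z,V)=\pi(Z)+\tfrac12\kappa'\operatorname{sign}(\tfrac12-V).
$$
Since $\gamma=o(\varepsilon)$, this is a probability for large $n$. The correlation in (A3) equals $\kappa'/(2\max(\pi,1-\pi))$, which is at least $\kappa'-2\gamma\ge\kappa$. So the laws belong to $\mathcal P(\varepsilon)$.

Consider the log-likelihood ratios of $\theta_j=1$ against $\theta_j=-1$, for $j\le k$. In the genuine stream and in $S$, their summands are uniformly $o(1)$. By the central limit theorem they are asymptotically independent and $N(\theta_j\sigma^2/2,\sigma^2)$. For the genuine stream, $\sigma^2=16m\gamma^2b_0/k=4$. For $S$, $\sigma^2=\lim16n\gamma^2b_0/(k\varepsilon')=4/\lambda$.

Let the auditor decode each $\theta_j$ from the stream by maximum likelihood and count the correct signs. For genuine data the count is asymptotically Binomial$(k,\Phi(1))$, where $\Phi$ is the standard normal distribution function. Given $S$ and the rule's output, the $\theta_j$ are independent, with their posterior laws given $S$. So the count for the rule's output is stochastically at most that of the Bayes decoder based on $S$. The latter is asymptotically Binomial$(k,\Phi(\lambda^{-1/2}))$. Thresholding the count at the midpoint, and letting first $n$ and then $k$ tend to infinity, proves the claim. ∎

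The remaining bounds rest on the following lemma, proved in Appendix B. Here $I$ denotes mutual information.

**Lemma 5.3.** *Let $\gamma=c_1k^{-s}$ with $c_1$ small. There is a prior on $\mathcal P(\varepsilon)$ of the form (5.10), with $\pi_0$ independent of $\theta$, such that $k\,|\int\pi_0\phi_j|\le b_0\gamma/4$ for all $j$, and*
$$
I(\theta;S)\le CN\gamma^2 .
$$

*Proof of Theorem 3.2(ii).* Theorem 3.1(ii) covers $m/n^{2s}\to\infty$. Passing to subsequences, it remains to treat $m/m_0\to\infty$, where $m_0=N^{4s/(4s+1)}$ for fixed rules and $m_0=N^{2s/(2s+1)}$ for published ones. Choose $k$ as in (5.11), with $m_0$ in place of $\bar m$, and use the prior of Lemma 5.3.

For a stream $(Z_t,y_t)$ put $x_t=\sqrt k\,(y_t-\frac12)(\phi_j(Z_t))_{j\le k}$, and let $\bar x$ be the average. Under $P_p^{\otimes m}$ the $x_t$ are i.i.d. with some mean $\mu(p)$, and $Ex_tx_t^\top\preceq\mathrm{Id}$. Lemma 5.3 gives
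$$
\theta\cdot\mu(\pi)\ge\tfrac34b_0\gamma\sqrt k,\qquad|\mu(\pi)|\le2\gamma. \tag{5.14}
$$
Put $\Lambda=(\theta\cdot\mu(\hat p))^2/|\mu(\hat p)|^2$, with $0/0=0$. If $\theta$ and $\hat p$ were independent, sub-Gaussianity would give $Ee^{\Lambda/4}\le\sqrt2$. The Donsker–Varadhan inequality and data processing therefore yield
$$
E\Lambda\le4I(\theta;S)+2\log2\le C(Nk^{-2s}+1). \tag{5.15}
$$

*Published rules.* If $|\mu(\hat p)-\mu(\pi)|\ge b_0\gamma/4$, project $\bar x$ onto this difference. By Chebyshev's inequality, this distinguishes the two laws with errors at most $C/\omega$. Otherwise (5.14) implies $\Lambda\ge ck$. By (5.15), that has probability at most $C(Nk^{-2s-1}+1/k)\to0$.

*Fixed rules.* Let $T=\sum_{t\ne u}x_t\cdot x_u/(m(m-1))$. Under $P_p^{\otimes m}$,
$$
ET=|\mu(p)|^2,\qquad \operatorname{Var}T\le\frac{4|\mu(p)|^2}m+\frac{4k}{m^2},\qquad\operatorname{Var}(\theta\cdot\bar x)\le\frac km.
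$$
Accept if $\theta\cdot\bar x\ge b_0\gamma\sqrt k/2$ and $T\le\gamma^2\sqrt k$. By (5.14) and Chebyshev's inequality, genuine data are accepted with probability tending to one. By the same inequality, $P_{\hat p}^{\otimes m}$ gives acceptance probability at most $C/\omega$ unless
$$
\theta\cdot\mu(\hat p)\ge b_0\gamma\sqrt k/4\qquad\text{and}\qquad|\mu(\hat p)|^2\le2\gamma^2\sqrt k.
$$
These inequalities imply $\Lambda\ge c\sqrt k$. By (5.15), that has probability at most $C(Nk^{-2s-1/2}+k^{-1/2})\to0$. ∎

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*. arXiv:1904.12053.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52. arXiv:2201.04315.

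Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 333–382.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. *STOC*.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

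Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36, 1957–1982.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

Steland, A. (2026). Context-adaptive thresholding for conditionally representative monitoring and classification. arXiv:2609.26652.

## Appendix A. Positivity of the estimated likelihood ratio

*Proof of Lemma 5.2.* We move the integral (5.3) to its approximate saddle point. For a polynomial $F$ and all $u,v\in\mathbb C^D$,
$$
E\,F(\zeta,\bar\zeta)=E\big[F(\zeta+u,\bar\zeta+v)\,e^{-v\cdot\zeta-u\cdot\bar\zeta-u\cdot v}\big]. \tag{A.1}
$$
For $v=\bar u$ this is a translation of the integration variable. The right side is entire in $(u,v)$, and an entire function is determined by its values on $\{v=\bar u\}$. So (A.1) holds in general.

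Write $x=\sum a_i$, $y=\sum b_t$, $A=\sum a_ia_i^\top$ and $B=\sum b_tb_t^\top$. Since $\|A\|,\|B\|\le r<1$, the equations
$$
v=x-Au,\qquad u=y-Bv
$$
have a real solution with $|u|+|v|\le C(|x|+|y|)$. In particular, $|a_i\cdot u|$ and $|b_t\cdot v|$ are at most $C\delta_0<1/2$.

Put $a_i'=a_i/(1+a_i\cdot u)$ and $b_t'=b_t/(1+b_t\cdot v)$. Then
$$
\sum a_i'=x-Au+\sum a_i'(a_i\cdot u)^2=v+O(\delta_0),\qquad\sum a_i'a_i'^\top=A+O(\delta_0).
$$
Likewise $\sum b_t'=u+O(\delta_0)$ and $\sum b_t'b_t'^\top=B+O(\delta_0)$.

By (A.1), $K(a,b)$ is the product of the positive number $e^{-u\cdot v}\prod(1+a_i\cdot u)\prod(1+b_t\cdot v)$ and the real number
$$
E\Big[e^{-v\cdot\zeta}\prod_i(1+a_i'\cdot\zeta)\ \,e^{-u\cdot\bar\zeta}\prod_t(1+b_t'\cdot\bar\zeta)\Big]. \tag{A.2}
$$
For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. The integrand in (A.2) is therefore bounded in modulus by $\exp((r+C\delta_0)|\zeta|^2+C\delta_0|\zeta|)$, which is integrable for small $\delta_0$. On bounded sets of $\zeta$, the integrand equals
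$$
\exp\big(-\tfrac12\zeta^\top A\zeta-\tfrac12\bar\zeta^\top B\bar\zeta+O(\delta_0)\big).
$$
Thus, as $\delta_0\to0$ and uniformly in $a$ and $b$, (A.2) differs by $o(1)$ from
$$
E\exp\big(-\tfrac12\zeta^\top A\zeta-\tfrac12\bar\zeta^\top B\bar\zeta\big)=Ee^{ig\cdot\zeta+ig'\cdot\bar\zeta}=Ee^{-g\cdot g'}\ge1.
$$
Here $g\sim N(0,A)$ and $g'\sim N(0,B)$ are independent of each other and of $\zeta$. Fubini's theorem applies because $r<1$, and the last step is Jensen's inequality. So (A.2) is positive for small $\delta_0$. ∎

## Appendix B. Additional proofs

*Proof of Lemma 5.3.* Since the signs are independent,
$$
I(\theta;S)\le\sum_jI(\theta_j;S\mid\theta_{-j}).
$$
We bound each term by $CN\gamma^2/k$. The pairs $(Z,V)$ of the learning sample are called design points.

Let $W$ have the triangular density on $[-1,1]$, with distribution function $F$. Both $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz. The information that a discrete observation carries about a fair sign is at most $\sum(\sqrt{p_+}-\sqrt{p_-})^2$, where $p_\pm$ are its conditional laws. Hence, for $|g|\le\gamma$, $\alpha>0$ and real $x$,
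$$
I\big(\theta_j;\mathbf 1\{x<\alpha W+g\theta_j\}\big)\le C\min\{1,\gamma^2/\alpha^2\}\,\mathbf 1\{|x|\le\alpha+\gamma\}. \tag{B.1}
$$

**Case 1: $\varepsilon\ge\varepsilon_0$.** Take $\pi_0=1/2$, $\alpha=\varepsilon/8$ and $Y=\mathbf 1\{V<\pi(Z)+\alpha W\}$, with a fresh $W$ for each observation. For small $c_1$ we have $|\pi-1/2|\le1/4$. Then $E(Y\mid Z)=\pi(Z)$ and $P(Y\ne Y^\circ\mid Z)\le\alpha$. By (2.1), the correlation is at least $1-\varepsilon/3\ge\kappa$.

Given the design and $\theta$, the labels are independent, so their information is subadditive. By (B.1),
$$
I(\theta_j;S\mid\theta_{-j})\le\frac{Cn}k(\alpha+\gamma)\min\{1,\gamma^2/\alpha^2\}\le\frac{Cn\gamma^2}{k\alpha}\le\frac{CN\gamma^2}k.
$$

**Case 2: $\varepsilon<\varepsilon_0$.** Now $N\asymp n/\varepsilon_0$. We take $Y=Y^\circ$ and let a random $\pi_0$ play the role of label noise.

Choose a dyadic length $h_0\asymp n^{-1/(\beta+d)}$, so that $h_0^\beta\asymp\varepsilon_0$ and $nh_0^d\asymp1/\varepsilon_0$. Put
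$$
h_i=2^{-i}h_0,\qquad\alpha_i=c_2\,2^{-i}h_i^\beta,
$$
with $c_2$ small relative to $c_1$. If $\alpha_0<\gamma$, take $\pi_0=1/2$. Only an exposed cell carries information about its sign, so $I(\theta_j;S\mid\theta_{-j})\le Cn\gamma/k\le Cn\gamma^2/(k\alpha_0)$, as required.

Otherwise, let $i_*$ be the last index with $\alpha_i\ge\gamma$, and put
$$
\pi_0=\frac12+\sum_{i=0}^{i_*}\alpha_i\sum_{Q'\text{ dyadic of side }h_i}W_{Q'}\,\psi_{Q'} .
$$
The $W_{Q'}$ are independent and triangular. Each $\psi_{Q'}$ is a rescaled smooth bump with values in $[0,1]$, equal to one on $Q'$ and supported in the concentric tripled cube $3Q'$. Level $i$ has Hölder norm at most $Cc_22^{-i}$, so (A2) holds. Taylor's theorem and the vanishing moments of $\phi$ give
$$
k\,\Big|\int\pi_0\phi_j\Big|\le Cc_2k^{-s}\le b_0\gamma/4.
$$

Fix $j$. For $i\le i_*$, the inequality $\alpha_i\ge\gamma$ implies that cell $j$ lies in a dyadic cube $Q_i$ of side $h_i$. Let $\pi^{(i)}$ be the sum defining $\pi_0$ restricted to the levels below $i$. Define the tube
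$$
\mathcal T_i=\big\{(z,v):z\in3Q_i,\ |v-\pi^{(i)}(z)|\le(2\cdot3^d+2)\alpha_i\big\}.
$$
At most $3^d$ bumps of one level overlap, and $\alpha_{i+1}\le\alpha_i/2$. Hence the tubes decrease with $i$. Moreover, $|\pi-\pi^{(i)}|\le(2\cdot3^d+1)\alpha_i$, whatever the remaining coefficients are.

Let $\nu$ be the first $i<i_*$ for which $\mathcal T_i$ contains at most one design point, and let $\nu=i_*$ if there is none. Let $\mathcal R$ consist of the design, $\theta_{-j}$, $\nu$, and all coefficients $W_{Q'}$ except $W_{Q_\nu}$. The event $\{\nu=i\}$ depends only on the design and the levels below $i$. So, given $\mathcal R$, the variables $W_{Q_\nu}$ and $\theta_j$ are independent with their original laws, and
$$
I(\theta_j;S\mid\theta_{-j})\le I(\theta_j;S\mid\mathcal R).
$$

The labels of all design points outside $\mathcal T_\nu$ are determined by $\mathcal R$. Let $\mathcal E_i$ be the event that $\nu=i$ and that $\mathcal T_i$ contains a design point with context in cell $j$. Outside these events, $S$ carries no information about $\theta_j$. On $\mathcal E_i$ with $i<i_*$, only one label is undetermined, and (B.1) bounds the information by $C\gamma^2/\alpha_i^2$. On $\mathcal E_{i_*}$ the same bound holds trivially, since $\alpha_{i_*}\le C\gamma$.

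We have $P(\mathcal E_0)\le Cn\alpha_0/k$. For $i\ge1$, the event $\mathcal E_i$ requires two design points in $\mathcal T_{i-1}$, one of them over cell $j$. The design is independent of the tubes, so
$$
P(\mathcal E_i)\le C\,\frac{n\alpha_i}k\cdot n\alpha_ih_i^d .
$$
Summing over $i$ gives
$$
I(\theta_j;S\mid\mathcal R)\le\frac{Cn\gamma^2}k\Big(\frac1{\alpha_0}+n\sum_{i\ge1}h_i^d\Big)\le\frac{Cn\gamma^2}{k\,\varepsilon_0}\le\frac{CN\gamma^2}k .\qquad∎
$$
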